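# Sharp Bandwidth Thresholds for Largest Entries of Sample Covariance Matrices from Stationary $m$-Dependent Normal Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J_n$ be the largest off-diagonal entry of the sample covariance matrix of $n$ observations from a $p$-dimensional stationary $m$-dependent normal population with zero means and unit variances. Suppose that $p\to\infty$ and $\log p=o(n^{1/3})$. For $m=1$, the known limit laws of $J_n$ are those it would have if the entries were independent. We determine how far this extends. The worst-case Kolmogorov error of the independence approximation tends to $0$ if and only if $m=o((\log p)^{3/8})$. It tends to $1/4$ when $(\log p)^{3/8}\ll m\ll(\log p)^{1/2}$, and to $1$ when $m\gg(\log p)^{1/2}$. For $m=o(p)$ we also prove an asymptotically sharp stochastic lower bound on the standardized excess of $J_n$ over the largest population correlation. The exponent $3/8$ comes from an extremal problem for nonnegative trigonometric polynomials, which we solve up to constants.

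*Key words and phrases.* Sample covariance matrices, $m$-dependence, phase transition, Chen–Stein method, Fejér's inequality.

## 1. Introduction and Main Results

Many tests of a high-dimensional covariance structure reject when one sample covariance is too large. Their critical values are usually computed as if the entries of the sample covariance matrix were independent. It is therefore useful to know how much dependence in the population this computation can tolerate.

Our starting point is the work of Zhang et al. (2024) on 1-dependent normal populations. For $m\ge1$, let $\mathcal R_m$ be the set of nonnegative definite sequences $r:\mathbb Z\to\mathbb R$ with $r(0)=1$ and $r(h)=0$ for $|h|>m$. These are the correlation functions of stationary $m$-dependent normal sequences. Given an $n\times p$ matrix $(X_{k,i})$ with independent $N_p(\mathbf 0,\boldsymbol R)$ rows, where $\boldsymbol R=(r(i-j))_{p\times p}$, put

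$$S_{ij}=\frac1n\sum_{k=1}^nX_{k,i}X_{k,j},\qquad J_n=\max_{1\le i<j\le p}S_{ij},\qquad \Pi_n(t)=\prod_{1\le i<j\le p}P(S_{ij}\le t).$$

Thus $\Pi_n$ would be the distribution function of $J_n$ if the entries were independent. Set $F(x)=\exp\{-e^{-x/2}/(4\sqrt{2\pi})\}$ and

$$\mu_1=2\sqrt{\log p}-\frac{\log\log p}{4\sqrt{\log p}},\qquad \mu_{2,m}=\frac{\rho_n\sqrt n}{\sqrt{1+\rho_n^2}}+\sqrt{2\log p}+\frac{\log(8m^2)-\log\log p}{2\sqrt{2\log p}}.$$

**Lemma 1.1** (Theorem 1.8 of Zhang et al., 2024, noncritical cases). *Let $m=1$ and $r(1)=\rho_n$ with $\sup_n|\rho_n|<1/2$. Suppose $p\to\infty$, $\log p=o(n^{1/3})$ and $\rho_n\sqrt{n/\log p}\to\lambda\in[-\infty,\infty]$. Then*

$$\begin{cases}4\sqrt{\log p}\,(\sqrt nJ_n-\mu_1)\xrightarrow{d}F,&\lambda<2-\sqrt2,\\[2pt] 2\sqrt{2\log p}\,\big(\sqrt nJ_n/\sqrt{1+\rho_n^2}-\mu_{2,m}\big)\xrightarrow{d}F,&\lambda>2-\sqrt2.\end{cases}\tag{1.1}$$

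Both limits are those of $\Pi_n$. In their Remark 1.14, Zhang et al. leave wider bands open and suggest that several phase transitions may occur.

For independent coordinates, the Gumbel limit goes back to Jiang (2004). Cai and Jiang (2011) and Boucher et al. (2021) allow a growing band, but they omit the entries inside it, and they require the correlations of most coordinates to stay away from $\pm1$. Xiao and Wu (2013) treat centered entries under a similar separation condition. Fan and Jiang (2019) and Heiny et al. (2026) study equi-correlated populations. Closest to our setting, Jiang and Pham (2023) find the limit of the largest sample correlation for autoregressive populations and for fixed nonincreasing correlation functions, including fixed $m$-dependent ones. These results do not identify the bandwidth at which the independence approximation fails.

We impose no condition on the correlations beyond stationarity and $m$-dependence.

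**Assumption 1.2.** The rows of $(X_{k,i})$ are i.i.d. $N_p(\mathbf 0,\boldsymbol R)$ with $r\in\mathcal R_m$. Both $m$ and $r$ may depend on $n$.

**Assumption 1.3.** The dimension satisfies $p=p_n\to\infty$ and $\log p=o(n^{1/3})$.

Define the worst-case error

$$\Delta_n=\sup_{r\in\mathcal R_m}\ \sup_{t\in\mathbb R}\,|P(J_n\le t)-\Pi_n(t)|,$$

and let $\Delta_n^+$ be the same supremum over those $r$ with $r(h)\ge0$ for all $h$. Our first result exhibits two phase transitions in the bandwidth.

**Theorem 1.4.** *Under Assumptions 1.2 and 1.3, the following hold.*

*(i) $\Delta_n\to0$ if and only if $m=o((\log p)^{3/8})$.*

*(ii) If $m=o((\log p)^{1/2})$, then, uniformly in $r\in\mathcal R_m$ and $t\in\mathbb R$,*

$$\Pi_n(t)-o(1)\le P(J_n\le t)\le\Pi_n(t)^{1/2}+o(1).\tag{1.2}$$

*If also $m/(\log p)^{3/8}\to\infty$, then some sequence of populations attains the upper bound uniformly in $t$, and $\Delta_n\to1/4$.*

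*(iii) If $m/(\log p)^{1/2}\to\infty$, then $\Delta_n\to1$ and $\Delta_n^+\to1$.*

*(iv) $\Delta_n^+\to0$ if and only if $m=o((\log p)^{1/2})$.*

Write $\Phi$ for the standard normal distribution function, $\Psi=1-\Phi$ and $\vartheta=2\Phi-1$. Below the first threshold, the law of $J_n$ is explicit.

**Corollary 1.5.** *Under Assumptions 1.2 and 1.3, suppose $m=o((\log p)^{3/8})$. Then, uniformly in $r$ and $t$,*

$$P(J_n\le t)=\exp\Big\{-\frac{p^2}2\Psi(\sqrt n\,t)-p\sum_{h=1}^m\Psi\Big(\frac{\sqrt n\,(t-r(h))}{\sqrt{1+r(h)^2}}\Big)\Big\}+o(1).\tag{1.3}$$

This applies to the model proposed by Zhang et al., which turns out to have only one phase transition in $\rho_n$.

**Corollary 1.6.** *In the setting of Corollary 1.5, let $r(1)=\dots=r(m)=\rho_n$ and $\rho_n\sqrt{n/\log p}\to\lambda\in[-\infty,\infty]$. Then (1.1) holds. If $\lambda=2-\sqrt2$ and $2\sqrt{2\log p}\,(\mu_1-\mu_{2,m})\to y\in\mathbb R$, then*

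$$P\big(4\sqrt{\log p}\,(\sqrt nJ_n-\mu_1)\le x\big)\to F(x)\,F(y+x/\sqrt2).$$

For wide bands, dependence can make $J_n$ smaller than $\Pi_n$ predicts. Our second result says how small it can be. Put

$$\rho_*=\max_{h\ge1}r(h)\ge0,\qquad T_n=\frac{\sqrt n\,(J_n-\rho_*)}{\sqrt{1+\rho_*^2}}.$$

The *Fejér population* of order $m$ is the moving average

$$X_i=\sqrt{\frac2{m+2}}\sum_{k=0}^m\sin\frac{(k+1)\pi}{m+2}\,\xi_{i-k},\qquad \xi_i\text{ i.i.d. }N(0,1).$$

For $m=1$ it is the boundary case $\rho_n=1/2$ of the model in Lemma 1.1.

**Theorem 1.7.** *Under Assumptions 1.2 and 1.3, suppose $m=o(p)$. Let $u_n\to\infty$ satisfy*

$$p\,\Psi(u_n)\,\vartheta\Big(\frac{\pi u_n}{\sqrt2\,m}\Big)\to\Lambda\in(0,\infty).\tag{1.4}$$

*Then $\sup_{r\in\mathcal R_m}P(T_n\le u_n)\to e^{-\Lambda}$, and the Fejér population attains this limit.*

Such a sequence $u_n$ exists for every $\Lambda$, because the left side of (1.4) tends to infinity when $u_n$ is a positive constant.

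**Corollary 1.8.** *Under Assumptions 1.2 and 1.3, suppose $m/\sqrt{\log p}\to\infty$ and $m=o(p)$. Then, for every $x\in\mathbb R$,*

$$\sup_{r\in\mathcal R_m}P\Big(T_n\le\sqrt{2\log(p/m)+x}\Big)\to\exp\big(-e^{-x/2}/\sqrt2\big).$$

*Remark 1.9.* Extremes of normal arrays cluster when correlations are within $O(1/\log p)$ of one; see Hüsler and Reiss (1989) and Hsing et al. (1996). Together with Fejér's inequality, this suggests the threshold $(\log p)^{1/2}$. Theorem 1.4 shows that this guess is right for nonnegative correlations and wrong in general.

The counterexample has a geometric description. After the sign of every second coordinate is reversed, the coordinates, viewed as unit vectors, form a nearly square lattice on a thin cylinder with about $m^{1/3}$ points per turn. With the original signs, the sides of each square carry negative correlations, and the largest correlations belong to its two diagonals. The midpoints of the diagonals almost coincide, so the two corresponding sample covariances are large together.

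*Remark 1.10.* Theorem 1.8 of Zhang et al. (2024) includes $\lambda=2-\sqrt2$ in the first case of (1.1). Corollary 1.6 with $m=1$ shows that this endpoint needs a further condition. Jiang and Pham (2023) found the same kind of critical law for autoregressive sample correlations.

*Remark 1.11.* We do not determine the limit of $\Delta_n$ when $m$ is exactly of order $(\log p)^{3/8}$ or $(\log p)^{1/2}$.

## 2. Proof of Main Results

We state five propositions and deduce the main results from them. The propositions, and the standard tools in Lemmas 3.1–3.4, are treated in Section 3.

### 2.1. Some Notation

Put $\ell=\sqrt{\log p}$, so that $\ell^3=o(\sqrt n)$, and put $\phi(g)=\min\{1,g/m\}$. The letters $\kappa$ and $C$ denote positive constants that do not depend on $n$, $m$ or $r$ and may change from line to line.

By Herglotz's theorem, $r(h)=Ee^{\mathrm ih\omega}$ for a real random variable $\omega$. The variables $v_j=e^{\mathrm ij\omega}$ are unit vectors for the inner product $\langle x,y\rangle=\operatorname{Re}Ex\bar y$, and $\langle v_i,v_j\rangle=r(i-j)$.

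A *pair* is a set $\alpha=\{i,j\}$ of two distinct integers. Write

$$r_\alpha=r(i-j),\qquad s_\alpha=v_i+v_j,\qquad z_\alpha=v_i-v_j,$$

where $z_\alpha$ is defined up to sign. For $\beta=\{k,l\}$, the correlation of $S_\alpha$ and $S_\beta$ is

$$c_{\alpha\beta}=\frac{r(i-k)r(j-l)+r(i-l)r(j-k)}{\sqrt{(1+r_\alpha^2)(1+r_\beta^2)}}.\tag{2.1}$$

Let $g_{\alpha\beta}=\max\{|x-y|:x\in\alpha,\ y\in\beta\}$, and set

$$d=\sqrt{2(1-\rho_*)}=\min_{i\ne j}\|v_i-v_j\|,\qquad\tau=10^{-5}m^{-2}.$$

A pair $\alpha$ is *leading* if $r_\alpha\ge\rho_*-\tau$. Two leading pairs are *partners* if $\|s_\alpha+s_\beta\|<0.4d$.

Finally, for a level $t$ and pairs $\alpha\subset\{1,\dots,p\}$, put

$$\pi_\alpha=P(S_\alpha>t),\qquad u_\alpha=\frac{\sqrt n\,(t-r_\alpha)}{\sqrt{1+r_\alpha^2}},\qquad L_n(t)=\sum_\alpha\pi_\alpha.$$

### 2.2. Auxiliary Results

The first two propositions are deterministic. They show that the smallest possible value of $1-c_{\alpha\beta}$ for distinct leading pairs has order $m^{-8/3}$.

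**Proposition 2.1.** *Let $r\in\mathcal R_m$, and let $\alpha\ne\beta$ be leading pairs.*

*(a) $1-c_{\alpha\beta}\ge(1-\rho_*)^2/64$.*

*(b) $\alpha$ has at most one partner, and none if $r\ge0$. Each index of a partner is within distance $m$ of an index of $\alpha$.*

*(c) If $\alpha$ and $\beta$ are not partners, then $1-c_{\alpha\beta}\ge\kappa\,\phi(g_{\alpha\beta})^2$.*

*(d) If $\alpha$ and $\beta$ are partners, then $1-c_{\alpha\beta}\ge\kappa\,m^{-8/3}$.*

**Proposition 2.2.** *For every large $m$, there are $r\in\mathcal R_m$ and an integer $a\sim m^{1/3}$ with the following properties. The leading pairs are exactly those with $|i-j|=a\pm1$, and $r(a-1)=r(a+1)=\rho_*$. For each $i$, the pairs $\alpha=\{i,i+a+1\}$ and $\beta=\{i+1,i+a\}$ are partners, and $1-c_{\alpha\beta}\le Cm^{-8/3}$.*

The next proposition shows that partners are the only source of clustering when $m=o(\ell)$.

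**Proposition 2.3.** *Under Assumptions 1.2 and 1.3, suppose $m=o(\ell)$. Fix $L\in(0,\infty)$, let $t=t_n$ solve $L_n(t)=L$, and put $I=\{\alpha:u_\alpha\le3\ell\}$. Then $\max_\alpha\pi_\alpha\to0$, $\sum_{\alpha\in I}\pi_\alpha\to L$ and $\Pi_n(t)\to e^{-L}$. For large $n$, every $\alpha\in I$ is leading and has $u_\alpha\ge\ell$. Moreover,*

$$P(J_n\le t)=e^{-L+Q_n}+o(1),\qquad Q_n=\sum P(S_\alpha>t,\ S_\beta>t),$$

*where the sum runs over unordered couples of partners $\alpha,\beta\in I$.*

**Proposition 2.4.** *Under the conditions of Theorem 1.7, every sequence $r_n\in\mathcal R_m$ satisfies $\limsup_n P(T_n\le u_n)\le e^{-\Lambda}$.*

**Proposition 2.5.** *Under the conditions of Theorem 1.7, the Fejér population has $\rho_*=r(1)$ and satisfies $\liminf_n P(T_n\le u_n)\ge e^{-\Lambda}$.*

### 2.3. Proof of Theorem 1.4

*Upper bounds.* Let $m=o(\ell)$, take any sequence $r_n\in\mathcal R_m$, and apply Proposition 2.3. Each term of $Q_n$ is at most $(\pi_\alpha+\pi_\beta)/2$, and each pair has at most one partner. Hence $0\le Q_n\le L/2$, which gives (1.2) at the level $t_n$.

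Both $P(J_n\le t)$ and $\Pi_n(t)$ are monotone in $t$. Using finitely many values of $L$ for which the numbers $e^{-L}$ form a fine grid in $(0,1)$, we obtain (1.2) uniformly in $t$. It is uniform in $r$ because the sequence $r_n$ was arbitrary. Since $\max_{0\le y\le1}(\sqrt y-y)=1/4$, we have $\limsup\Delta_n\le1/4$.

If $r_n\ge0$, then $Q_n=0$ by Proposition 2.1(b), so $\Delta_n^+\to0$. For general $r_n$, Proposition 2.1(d) and Lemmas 3.2 and 3.3(a) give

$$Q_n\le2L\exp(-\kappa\ell^2m^{-8/3})+o(1).$$

Thus $\Delta_n\to0$ when $m=o(\ell^{3/4})$.

*The first transition.* Suppose $m\to\infty$ and $m=o(\ell)$, and take $r$ from Proposition 2.2. All leading pairs have the same value $u$ of $u_\alpha$. Hence, for large $n$, the set $I$ consists of all leading pairs in $\{1,\dots,p\}$, and $\ell\le u\le3\ell$. All but two of these pairs have a partner in $I$. By Lemmas 3.2 and 3.3(b),

$$Q_n=\frac L2\Big\{1-\vartheta\Big(u\sqrt{(1-c_{\alpha\beta})/2}\Big)\Big\}+o(1)\ge\frac L2\big\{1-\vartheta(C\ell m^{-4/3})\big\}+o(1).\tag{2.2}$$

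If $m/\ell^{3/4}\to\infty$, then $Q_n\to L/2$ for every $L$. So $P(J_n\le t)=\Pi_n(t)^{1/2}+o(1)$ uniformly in $t$, and (ii) follows.

Now let $m$ be any sequence with $m\ge\varepsilon\ell^{3/4}$ along a subsequence, for some $\varepsilon>0$. The classes $\mathcal R_m$ increase with $m$, so we may apply (2.2) with bandwidth $\lceil\varepsilon\ell^{3/4}\rceil$. Then $Q_n$ stays away from zero along the subsequence, and $\Delta_n\not\to0$. This completes (i).

*The second transition.* Take the Fejér population of order $m'=\min\{m,\lceil\ell^2\rceil\}$, whose correlations are nonnegative. Choose $u_n$ as in (1.4) with $m'$ in place of $m$. Then $u_n\le2\ell$ for large $n$. At the level $t=\rho_*+u_n\sqrt{(1+\rho_*^2)/n}$, Proposition 2.5 gives $P(J_n\le t)\ge e^{-\Lambda}-o(1)$. Keeping only adjacent pairs in the product and using Lemma 3.2,

$$\Pi_n(t)\le\exp\{-(1+o(1))\,p\Psi(u_n)\}\le\exp\Big\{-\frac{\Lambda+o(1)}{\vartheta(\sqrt2\,\pi\ell/m')}\Big\}.$$

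If $m\ge\varepsilon\ell$ along a subsequence, the denominator stays away from one there. Hence $\Delta_n^+\not\to0$, which completes (iv). If $m/\ell\to\infty$, then $\Pi_n(t)\to0$, and letting $\Lambda\downarrow0$ proves (iii). □

### 2.4. Proofs of Corollaries 1.5 and 1.6

Proposition 2.3 and monotonicity give $\Pi_n(t)=e^{-L_n(t)}+o(1)$ uniformly. Write the exponent in (1.3) as $-A(t)-B(t)$, where $A(t)=p^2\Psi(\sqrt nt)/2$. By Lemma 3.2,

$$L_n(t)=(1+o(1))(A(t)+B(t))+O(p^{-8})$$

uniformly. Corollary 1.5 now follows from Theorem 1.4(i).

For Corollary 1.6, define $t_1(x)$ and $t_2(x)$ by

$$\sqrt n\,t_1(x)=\mu_1+\frac x{4\ell},\qquad\frac{\sqrt n\,t_2(x)}{\sqrt{1+\rho_n^2}}=\mu_{2,m}+\frac x{2\sqrt2\,\ell}.$$

The relation $\Psi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ shows that $A(t_1(x))$ and $B(t_2(x))$ both tend to $-\log F(x)$.

If $\lambda<2-\sqrt2$, the argument of $\Psi$ in $B(t_1(x))$ eventually exceeds $(\sqrt2+\varepsilon)\ell$ for some $\varepsilon>0$, so $B(t_1(x))\to0$. If $\lambda>2-\sqrt2$, then eventually $\sqrt n\,t_2(x)\ge(2+\varepsilon)\ell$, so $A(t_2(x))\to0$. In the critical case $\rho_n^2\ell^2\to0$, and therefore $t_1(x)=t_2(y+x/\sqrt2+o(1))$. Substitution in (1.3) proves all three assertions. □

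### 2.5. Proofs of Theorem 1.7 and Corollary 1.8

The theorem is the combination of Propositions 2.4 and 2.5. For the corollary, take $u_n^2=2\log(p/m)+x$. Then $u_n/m\to0$. Since $\vartheta(y)\sim y\sqrt{2/\pi}$ as $y\downarrow0$, the left side of (1.4) is asymptotic to $pe^{-u_n^2/2}/(\sqrt2\,m)=e^{-x/2}/\sqrt2$. □

## 3. Proof of Auxiliary Results

### 3.1. Some Technical Tools

**Lemma 3.1** (Theorem 1 of Arratia et al., 1989). *Let $(E_x)$ be a finite family of events. Suppose that each $x$ has a neighborhood $B_x\ni x$ such that $E_x$ is independent of $\sigma(E_y:y\notin B_x)$. Then*

$$\Big|P\Big(\bigcap_xE_x^c\Big)-\exp\Big\{-\sum_xP(E_x)\Big\}\Big|\le b_1+b_2,$$

*where $b_1=\sum_x\sum_{y\in B_x}P(E_x)P(E_y)$ and $b_2=\sum_x\sum_{y\in B_x\setminus\{x\}}P(E_x\cap E_y)$.*

The next lemma is the standard comparison of Wishart and Gaussian densities. It remains uniform when the correlation matrix is nearly singular.

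**Lemma 3.2.** *Fix $k$. Let $K\subset\{1,\dots,p\}$ have $k$ elements, and let $Y=(Y_{ij})_{i,j\in K}$ be a centered normal array with the same covariances as $Z=(\sqrt n(S_{ij}-r(i-j)))_{i,j\in K}$. Under Assumptions 1.2 and 1.3, uniformly in $r$, $K$ and Borel sets $B$,*

$$P(Z\in B)=(1+o(1))P(Y\in B)+O(p^{-10}).$$

*Proof.* Let $G$ be an $n\times k$ standard normal matrix and $W_n=\sqrt n(G'G/n-I_k)$. Let $W$ be a symmetric matrix with density proportional to $e^{-\operatorname{tr}w^2/4}$. Then $Z$ and $Y$ are distributed as the images of $W_n$ and $W$ under the same map $w\mapsto\boldsymbol R_K^{1/2}w\boldsymbol R_K^{1/2}$. So it suffices to compare $W_n$ and $W$.

By Bernstein's inequality, both laws give mass $O(p^{-10})$ to $\{\|w\|>C\ell\}$ when $C=C(k)$ is large. On $\{\|w\|\le C\ell\}$, the Wishart formula shows that the density of $W_n$ is a constant multiple of

$$\det(I_k+w/\sqrt n)^{(n-k-1)/2}e^{-\sqrt n\operatorname{tr}w/2}=\exp\{-\operatorname{tr}w^2/4+O(\ell^3/\sqrt n)\}.$$

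The error term tends to zero, and both laws give this set mass $1-o(1)$. Hence the ratio of the densities tends to one uniformly on it. □

**Lemma 3.3.** *Let $Y,Y'$ be jointly normal and standard, with correlation $c$.*

*(a) For $u>0$, $P(Y>u,Y'>u)\le\Psi(u)e^{-u^2(1-c)/4}$.*

*(b) As $u\to\infty$, uniformly in $c\in[0,1)$,*

$$P(Y\le u<Y')=(1+o(1))\,\Psi(u)\,\vartheta\big(u\sqrt{(1-c)/2}\big).$$

*Proof.* For (a), the case $c=-1$ is trivial. Otherwise, bound the probability by $P(Y+Y'>2u)=\Psi(u\sqrt{2/(1+c)})$ and use that $\Psi(x)e^{x^2/2}$ is decreasing.

For (b), we use the identity of Owen (1956),

$$P(Y\le u<Y')=\frac1\pi\int_0^{\sqrt{(1-c)/(1+c)}}\frac{e^{-u^2(1+x^2)/2}}{1+x^2}\,dx.$$

Replacing the denominator $1+x^2$ by $1$ causes a relative error $O(u^{-2})$, uniformly in $c$. This gives (b) with $\vartheta(u\sqrt{(1-c)/(1+c)})$ as the last factor. If $1-c\le1/u$, the two arguments of $\vartheta$ have ratio $1+o(1)$, and so do the values, by concavity. If $1-c>1/u$, both values tend to one. □

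When two variables have different thresholds, we apply (a) at the smaller one.

**Lemma 3.4.** *Let $r\in\mathcal R_m$, and let $g\ge1$ be an integer.*

*(a) (Fejér, 1916; Egerváry and Szász, 1928.)*

$$|r(g)|\le\cos\frac{\pi}{\lfloor m/g\rfloor+2}\le\cos\frac{\pi g}{m+2g}.$$

*(b) $P(|\sin g\omega|\le\phi(g)/12)\le1/4$. Consequently, $\|v_i\pm v_{i+g}\|\ge\phi(g)/14$.*

*Proof of (b).* The Fourier coefficients of $g\omega$ modulo $2\pi$ are $r(gk)$, $k\in\mathbb Z$, and they vanish for $|k|>m/g$. So this variable has a density bounded by $(2m/g+1)/(2\pi)\le3/(2\pi\phi(g))$. The set $\{y\in[0,2\pi):|\sin y|\le x\}$ has length at most $2\pi x$, which proves the first claim. The second follows from $|1\pm e^{\mathrm iy}|\ge|\sin y|$. □

### 3.2. Proof of Proposition 2.1

Write $\alpha=\{i,j\}$, $\beta=\{k,l\}$, $s=s_\alpha$, $s'=s_\beta$, $z=z_\alpha$, $z'=z_\beta$ and $D=\sqrt{1-c_{\alpha\beta}}$. By Lemma 3.4(b) and $\rho_*\ge0$,

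$$\frac1{14m}\le d\le\sqrt2,\qquad\tau\le0.002d^2\le0.01d.$$

Both pairs are leading, and $\|s\|^2=2+2r_\alpha$, $\|z\|^2=2-2r_\alpha$. Therefore

$$\|s\|,\|s'\|\ge1,\qquad\big|\|s\|-\|s'\|\big|\le\tau,\qquad d\le\|z\|,\|z'\|\le1.01d.\tag{3.1}$$

Put

$$N=8\sqrt{(1+r_\alpha^2)(1+r_\beta^2)}=\sqrt{(\|s\|^4+\|z\|^4)(\|s'\|^4+\|z'\|^4)}.$$

Expanding the inner products and comparing with (2.1) gives

$$Nc_{\alpha\beta}=\langle s,s'\rangle^2+\langle z,z'\rangle^2-\langle s,z'\rangle^2-\langle z,s'\rangle^2.\tag{3.2}$$

Since $\|s\|^2\|s'\|^2+\|z\|^2\|z'\|^2\le N\le16$, it follows that

$$16D^2\ge\big(\|s\|^2\|s'\|^2-\langle s,s'\rangle^2\big)+\big(\|z\|^2\|z'\|^2-\langle z,z'\rangle^2\big).$$

Any nonzero vectors $x,x'$ satisfy

$$\min_\pm\|x\pm x'\|^2\le(\|x\|-\|x'\|)^2+2\,\frac{\|x\|^2\|x'\|^2-\langle x,x'\rangle^2}{\|x\|\|x'\|}.$$

Choose $\sigma\in\{-1,1\}$ to minimize $\|s-\sigma s'\|$. Interchanging $k$ and $l$ if necessary, we may assume that $\sigma$ also minimizes $\|z-\sigma z'\|$. The last two displays and (3.1) yield

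$$\eta:=\|s-\sigma s'\|\le\tau+6D,\qquad\|z-\sigma z'\|\le0.01d+6D/d.\tag{3.3}$$

*Proof of (a).* For distinct integers $x,y$ we have $\|v_x-v_y\|\ge d$. We also have $\|v_x+v_y\|\ge d/2$, because

$$v_x-v_{2y-x}=(v_x+v_y)-(v_y+v_{2y-x})$$

and the two brackets have equal norm. Now $i\ne k$ or $j\ne l$, and the vectors $v_i-\sigma v_k$ and $v_j-\sigma v_l$ equal $\frac12\{(s-\sigma s')\pm(z-\sigma z')\}$. So (3.3) gives

$$d\le0.02d+6D+6D/d.$$

Since $d\le\sqrt2$, this implies

$$D\ge d^2/16,\tag{3.4}$$

which is (a).

*Proof of (b).* For any two distinct leading pairs,

$$\|s-s'\|^2=\sum_{x\in\alpha,\,y\in\beta}\|v_x-v_y\|^2-\|z\|^2-\|z'\|^2\ge3d^2-2(1.01d)^2>(0.9d)^2,\tag{3.5}$$

because at most one term of the sum has $x=y$. Two different partners $\beta,\beta'$ of $\alpha$ would satisfy $\|s_\beta-s_{\beta'}\|<0.8d$, contrary to (3.5).

Partners satisfy $\|s+s'\|<0.6$, so $\langle s,s'\rangle<0$ by (3.1). This is impossible if $r\ge0$. Finally, if $l$ were at distance greater than $m$ from both $i$ and $j$, then $\langle s+s',v_l\rangle=1+r_\beta>0.6$, a contradiction. The same applies to $k$.

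*Proof of (c).* If $\alpha,\beta$ are not partners, then $\eta\ge0.4d$ by (3.5), so $D\ge d/16$ by (3.3). For $x\in\alpha$ and $y\in\beta$ it follows that

$$\|v_x-\sigma v_y\|\le\tfrac12(\eta+\|z\|+\|z'\|)\le20D.$$

Lemma 3.4(b) now gives $D\ge\phi(g_{\alpha\beta})/280$.

*Proof of (d).* For partners, $\sigma=-1$ and $\eta=\|s+s'\|$. We claim that

$$\eta d\ge6\tau.\tag{3.6}$$

Given this, (3.3) yields $6Dd\ge6\tau-\tau d\ge4\tau$. Together with (3.4),

$$D^3\ge\Big(\frac{2\tau}{3d}\Big)^2\frac{d^2}{16}=\frac{\tau^2}{36},$$

which is (d). We prove (3.6) in two cases.

*Case 1: $g=k+l-i-j\ne0$.* The complex numbers $s(\omega)$ and $s'(\omega)$ are real multiples of $e^{\mathrm i(i+j)\omega/2}$ and $e^{\mathrm i(k+l)\omega/2}$, respectively. Hence, pointwise,

$$|s+s'|\ge|s|\,|\sin(g\omega/2)|\ge\tfrac12|s|\,|\sin g\omega|.$$

As $E|s|^2\ge1.9$ and $|s|^2\le4$, we have $P(|s|^2\ge1/2)\ge0.4$. By Lemma 3.4(b), $|s+s'|\ge1/(24\sqrt2\,m)$ with probability at least $0.15$. Thus $\eta\ge1/(100m)$, and (3.6) follows from $d\ge1/(14m)$.

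*Case 2: $i+j=k+l$.* The pairs are nested. By translation and symmetry, we may take $\alpha=\{0,a+b\}$ and $\beta=\{b,a\}$ with $a>b\ge1$. Then

$$s+s'=(1+e^{\mathrm ia\omega})(1+e^{\mathrm ib\omega}).$$

Put $\psi=\sin a\omega\,\sin b\omega$. We have

$$E\psi^2\le\eta^2,\qquad|E\psi|=\tfrac12|r(a-b)-r(a+b)|\le\frac\tau2,\qquad E|\psi|\ge\frac{\phi(a)\phi(b)}{288}\ge\frac{\phi(a)}{288m}.$$

The second bound holds because both pairs are leading, and the third follows from Lemma 3.4(b). As $\phi(a)\ge1/m$, the negative part of $\psi$ satisfies

$$E\psi_-=\tfrac12(E|\psi|-E\psi)\ge\frac{\phi(a)}{1152m}.\tag{3.7}$$

We next show that $\psi$ is rarely negative. Write $a\omega\equiv\pi+x$ and $b\omega\equiv\pi+y$ modulo $2\pi$, with $x,y\in(-\pi,\pi]$. Then $bx-ay\in\pi\mathbb Z$. If $\psi=\sin x\sin y<0$, then $x$ and $y$ have opposite signs. So $bx-ay\ne0$, and hence $a(|x|+|y|)\ge\pi$. On $\{\psi<0\}$ we therefore have

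$$|1+e^{\mathrm ia\omega}|+|1+e^{\mathrm ib\omega}|\ge\frac2\pi(|x|+|y|)\ge\frac2a.$$

The two terms on the left have $L^2$ norms $\|v_0+v_a\|$ and $\|v_0+v_b\|$. Each is at most $\frac12(\eta+\|z\|+\|z'\|)\le1.21d$. By Chebyshev's inequality and $14md\ge1$,

$$P(\psi<0)^{1/2}\le\min\{1.21ad,\,1\}\le14m\phi(a)d.$$

The Cauchy–Schwarz inequality gives $E\psi_-\le14m\phi(a)d\,\eta$. Comparing with (3.7), we obtain $\eta d\ge1/(16128m^2)\ge6\tau$. □

### 3.3. Proof of Proposition 2.2

Fix a smooth, even, nonnegative function $w$ that is nonnegative definite, nonincreasing on $[0,\infty)$, zero outside $(-1,1)$, and has $w(0)=1$. The convolution square of a suitable symmetric unimodal bump function has these properties. Then $w(x)=Ee^{\mathrm ix\zeta}$ for a symmetric variable $\zeta$ with all moments finite. With $\kappa_0=E\zeta^2/2>0$,

$$w(x)=1-\kappa_0x^2+O(x^4),\qquad w'(x)=-2\kappa_0x+O(x^3).$$

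Let $a$ be the largest odd integer with $a^3\le m$. For a parameter $\delta\in[0,2]$ to be chosen below, put

$$\varepsilon=\kappa_0a^{-4},\qquad\nu=\frac{\varepsilon}{1-\cos(2\pi/a)}\sim\frac{\varepsilon a^2}{2\pi^2},\qquad\theta=\frac{2\pi}a\Big(1-\frac\delta{a^2}\Big),$$

and define

$$r(h)=(-1)^h\,w(h/a^3)\,\{1-\nu(1-\cos h\theta)\}.\tag{3.8}$$

For large $a$ we have $\nu<1/2$. Let $\chi$ be independent of $\zeta$, with $P(\chi=1)=P(\chi=-1)=\nu/2$ and $P(\chi=0)=1-\nu$. Then $r(h)=Ee^{\mathrm ih\omega}$ for $\omega=\pi+\zeta/a^3+\chi\theta$. Thus $r\in\mathcal R_m$. All estimates below are uniform in $\delta$ as $a\to\infty$.

*Step 1: the largest correlations.* For odd $h$, $r(h)\le0$. For $h\ge2a$,

$$r(h)\le w(2/a^2)=1-(4+o(1))\varepsilon.$$

For even $h$ with $0<h<2a$, we have $h\theta/2=\pi h/a+O(a^{-2})$, so

$$1-r(h)=(1+o(1))\,\varepsilon\,\Big\{\frac{h^2}{a^2}+\Big(\frac{|\sin(\pi h/a)|}{\sin(\pi/a)}+O(a^{-1})\Big)^2\Big\}.$$

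This equals $(2+o(1))\varepsilon$ for $h=a\pm1$. Every other even $h\in(0,2a)$ is at distance at least $2$ from $a\mathbb Z$, so it has $1-r(h)\ge(4-o(1))\varepsilon$.

*Step 2: making the two largest correlations equal.* Write $w_\pm=w((a\pm1)/a^3)$ and $y_\pm=\nu(1-\cos(a\pm1)\theta)$. Then

$$w_--w_+=(4+o(1))\frac\varepsilon a,\qquad y_+-y_-=2\nu\sin a\theta\,\sin\theta=-(4+o(1))\frac{\delta\varepsilon}a.$$

Consequently,

$$r(a-1)-r(a+1)=(w_--w_+)(1-y_-)+w_+(y_+-y_-)=\frac{4\varepsilon}a(1-\delta+o(1)).$$

By continuity, this vanishes for some $\delta\in[0,2]$, which we now fix. Then

$$\rho_*=r(a\pm1)=1-(2+o(1))\varepsilon,\qquad d\asymp a^{-2}.$$

Since $\tau=o(\varepsilon)$, no other lag is leading.

*Step 3: the partners.* Let $\alpha=\{0,a+1\}$, $\beta=\{1,a\}$ and $\eta=\|s_\alpha+s_\beta\|$. As $a$ is odd,

$$|1+e^{\mathrm ia\omega}|\le\frac{|\zeta|+4\pi|\chi|}{a^2},\qquad|1+e^{\mathrm i\omega}|\le\frac{|\zeta|}{a^3}+\frac{2\pi|\chi|}a.$$

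Separating the events $\chi=0$ and $\chi\ne0$, we get

$$\eta^2=E|1+e^{\mathrm ia\omega}|^2|1+e^{\mathrm i\omega}|^2\le C(a^{-10}+\nu a^{-6})\le Ca^{-8}.$$

Thus $\eta=o(d)$, and $\alpha,\beta$ are partners.

Direct expansion gives $\eta^2=4\{1+\rho_*+r(1)+r(a)\}$. By (2.1),

$$(1+\rho_*^2)c_{\alpha\beta}=r(1)^2+r(a)^2\ge\tfrac12(1+\rho_*-\eta^2/4)^2\ge\tfrac12(1+\rho_*)^2-\tfrac12\eta^2.$$

Therefore

$$1-c_{\alpha\beta}\le\tfrac12(1-\rho_*)^2+\tfrac12\eta^2\le Ca^{-8}\le Cm^{-8/3}.$$

Translates of $\alpha$ and $\beta$ have the same properties. □

### 3.4. Proof of Proposition 2.3

Write $\pi(h)$ for $\pi_\alpha$ when $\alpha$ has lag $h$. For large $n$,

$$L\ge\frac p2\sum_{h=1}^m\pi(h)+\frac{p^2}4\pi(m+1).$$

Hence, for every index $i$,

$$\sum_{\alpha\ni i}\pi_\alpha\le2\sum_{h=1}^m\pi(h)+p\,\pi(m+1)\le\frac{4L}p.\tag{3.9}$$

In particular, $\max_\alpha\pi_\alpha\to0$ and $\Pi_n(t)\to e^{-L}$. By Lemma 3.2, every $u_\alpha$ is at least $\ell$ for large $n$, so $t\ge\rho_*$. The same lemma gives

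$$\sum_{\alpha\notin I}\pi_\alpha\le p^2\Psi(3\ell)+O(p^{-8})\to0.$$

For $\alpha\in I$ we have $r_\alpha\ge t-5\ell/\sqrt n\ge\rho_*-\tau$, because $\ell m^2=o(\ell^3)=o(\sqrt n)$. So every pair in $I$ is leading.

By Proposition 2.1(b), $I$ splits into cells, each of which is either a couple of partners or a single pair with no partner in $I$. For a cell $x$, let $E_x=\bigcup_{\alpha\in x}\{S_\alpha>t\}$. Then

$$\sum_xP(E_x)=L-Q_n+o(1),\qquad P(J_n\le t)=P\Big(\bigcap_xE_x^c\Big)+o(1).$$

Call two cells neighbors if some index used in one is within distance $m$ of some index used in the other. The hypothesis of Lemma 3.1 holds by $m$-dependence. It remains to show that $b_1+b_2\to0$.

If $\alpha$ and $\beta$ lie in neighboring cells, Proposition 2.1(b) shows that some index of $\beta$ is within distance $3m$ of an index of $\alpha$. By (3.9), the sum of $\pi_\alpha\pi_\beta$ over all such $\alpha,\beta$ is $O(m/p)$. Thus $b_1\to0$.

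The quantity $b_2$ is at most the sum of $P(S_\alpha>t,S_\beta>t)$ over $\alpha,\beta$ in distinct neighboring cells. Such $\alpha,\beta$ are not partners. If $c_{\alpha\beta}=0$, the term is at most $2\pi_\alpha\pi_\beta+O(p^{-10})$ by Lemma 3.2. These terms contribute $o(1)$.

If $c_{\alpha\beta}\ne0$, then by (2.1) each index of $\beta$ is within distance $m$ of an index of $\alpha$. For each $\alpha$ there are at most $(4m+2)^2$ such $\beta$, and at most $(2g+1)^2$ of them have $g_{\alpha\beta}=g$. Lemmas 3.2 and 3.3(a) and Proposition 2.1(c) give

$$P(S_\alpha>t,S_\beta>t)\le2(\pi_\alpha+\pi_\beta)\exp\{-\kappa\ell^2\phi(g_{\alpha\beta})^2\}+O(p^{-10}).$$

These terms therefore contribute at most

$$4L\Big\{\sum_{g\ge1}(2g+1)^2e^{-\kappa g^2\ell^2/m^2}+(4m+2)^2e^{-\kappa\ell^2}\Big\}+o(1),$$

which tends to zero because $m=o(\ell)$. □

### 3.5. Proof of Proposition 2.4

We use a grid and a double-sum estimate, in the manner of Pickands (1969). Write $u=u_n$, and choose $1\le h\le m+1$ with $r(h)=\rho_*$. The variables

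$$V_i=\frac{\sqrt n\,(S_{i,i+h}-\rho_*)}{\sqrt{1+\rho_*^2}},\qquad1\le i\le p-h,$$

are stationary and $(2m+1)$-dependent, and $T_n\ge\max_iV_i$. Let $c(g)$ be their correlation at lag $g$.

After normalization, each of the sequences $v_i+v_{i+h}$ and $v_i-v_{i+h}$ has a correlation function in $\mathcal R_{m+h}$. So (3.2) and Lemma 3.4(a) give

$$1-c(g)\ge\sin^2\frac{\pi g}{m+h+2g},\qquad g\ge1.\tag{3.10}$$

*Step 1: the grid.* Passing to a subsequence, we may assume that $u/m$ and $h/m$ converge in $[0,\infty]$. If $\lim u/m>0$, put $q=1$ and $\delta=\lim u/m$. If $u/m\to0$, fix any $\delta\in(0,\infty)$ and put $q=\lceil\delta m/u\rceil$. In both cases $qu/m\to\delta$.

We retain only the variables $V_{jq}$, of which there are $p'\sim p/q$. By (1.4),

$$p'\,\Psi(u)\,\vartheta(\pi\delta/\sqrt2)\to\Lambda_\delta,\tag{3.11}$$

where $\Lambda_\delta=\Lambda$ in the first case. In the second case, $\Lambda_\delta=\Lambda\,\vartheta(\pi\delta/\sqrt2)/(\sqrt\pi\,\delta)$, which tends to $\Lambda$ as $\delta\downarrow0$. In particular, $p'\Psi(u)$ is bounded.

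*Step 2: Poisson approximation.* Fix $K\ge1$. Split the retained variables into consecutive groups of size $K$, discarding any incomplete group. Let $E_x$ be the event that some variable in group $x$ exceeds $u$. Call two groups neighbors if they contain indices within distance $2m+1$.

In Lemma 3.1, both $b_1$ and the contribution to $b_2$ from indices more than $2m+1$ apart are $O((m+Kq)/p)=o(1)$. If $1\le jq\le2m+1$, then (3.10) gives $1-c(jq)\ge(2jq/(9m))^2$. By Lemmas 3.2 and 3.3(a),

$$P(V_i>u,\ V_{i+jq}>u)\le2\Psi(u)e^{-(jqu/(9m))^2}+O(p^{-10}).$$

At most $jp'/K$ retained couples at distance $jq$ lie in different groups. Hence

$$b_1+b_2\le\frac{4p'\Psi(u)}K\sum_{j\ge1}j\,e^{-(jqu/(9m))^2}+o(1).\tag{3.12}$$

If $\delta=\infty$, take $K=1$. Then (3.12) tends to zero and $\sum_xP(E_x)\to\Lambda$, which proves the proposition in this case. From now on let $\delta<\infty$. Then $q/m\to0$, and (3.12) is at most $C_\delta/K+o(1)$, with $C_\delta$ independent of $K$.

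*Step 3: the probability of one group.* For every fixed $j\ge1$,

$$\liminf_nu^2(1-c(jq))\ge\pi^2\delta^2j^2.\tag{3.13}$$

If $h/m\to0$, this follows from (3.10). Otherwise $\rho_*$ stays away from one by Lemma 3.4(a), and the left side is infinite by Proposition 2.1(a).

Fix $0<\delta'<\delta$ and put $\theta=\sqrt2\,\pi\delta'/u$. Let $Y_j^*=\xi\cos j\theta+\xi'\sin j\theta$, where $\xi,\xi'$ are independent standard normal variables. By (3.13), $c(jq)\le\cos j\theta$ for $1\le j\le K$ and large $n$.

The inequality of Slepian (1962) states that lowering the correlations of a standardized normal vector makes its maximum stochastically larger. Together with Lemma 3.2, it gives

$$P(E_x)\ge(1-o(1))\,P\Big(\max_{1\le j\le K}Y_j^*>u\Big)-O(p^{-10}).$$

Once $K\theta<\pi$, the sequence $Y_1^*,\dots,Y_K^*$ has at most one upcrossing of the positive level $u$. So Lemma 3.3(b) yields

$$P\Big(\max_{1\le j\le K}Y_j^*>u\Big)\ge(K-1)P(Y_1^*\le u<Y_2^*)=(K-1+o(1))\,\Psi(u)\,\vartheta(\pi\delta'/\sqrt2).$$

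Using (3.11) and letting $\delta'\uparrow\delta$, we obtain $\liminf_n\sum_xP(E_x)\ge(1-1/K)\Lambda_\delta$. By Lemma 3.1,

$$\limsup_nP(T_n\le u)\le e^{-(1-1/K)\Lambda_\delta}+C_\delta/K.$$

Let $K\to\infty$ and then, in the case $u/m\to0$, let $\delta\downarrow0$. □

### 3.6. Proof of Proposition 2.5

Write $u=u_n$. By (1.4), $u\le2\ell$ for large $n$. We begin with a general observation. Suppose that $(V_i)$ is stationary and $(m+1)$-dependent, and that a level $u'$ satisfies

$$P(V_1>u')\to0,\qquad\limsup_n\,p\,P(V_1\le u'<V_2)\le\Lambda.\tag{3.14}$$

An interval of length $k$ contains an exceedance with probability at most $P(V_1>u')+kP(V_1\le u'<V_2)$. Divide $\{1,\dots,p\}$ into a fixed number $K$ of nearly equal blocks, separated by gaps of length $m+1=o(p)$. The blocks are independent, and the gaps contain an exceedance with probability $o(1)$. Thus $\liminf P(\max_{i\le p}V_i\le u')\ge(1-\Lambda/K)^K$ for $K>\Lambda$. Letting $K\to\infty$,

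$$\liminf_nP\Big(\max_{i\le p}V_i\le u'\Big)\ge e^{-\Lambda}.\tag{3.15}$$

The weights $a_k$ of the Fejér population satisfy $a_{k-1}+a_{k+1}=2a_k\cos\frac\pi{m+2}$, with $a_{-1}=a_{m+1}=0$. Hence $r(1)=\cos\frac\pi{m+2}$. For $g\ge2$, Lemma 3.4(a) gives

$$r(g)\le\cos\frac{2\pi}{m+4}\le r(1)-\kappa m^{-2}.$$

So $\rho_*=r(1)$. By passing to subsequences, it suffices to consider two cases.

*Case 1: $m^2\le n^{1/3}$.* At the level $t=\rho_*$, every pair of lag at least two has $u_\alpha\ge\kappa n^{1/6}$, which exceeds $3\ell$ for large $n$. By Lemma 3.2, with probability tending to one, none of these entries exceeds $\rho_*$. It therefore suffices to verify (3.14) for

$$V_i=\frac{\sqrt n\,(S_{i,i+1}-\rho_*)}{\sqrt{1+\rho_*^2}},\qquad u'=u.$$

If $m$ is bounded, this follows from $p\Psi(u)\to\Lambda$. Suppose that $m\to\infty$. Jensen's inequality gives $r(2)=2E\cos^2\omega-1\ge2\rho_*^2-1$. So the correlation $c$ of $V_1$ and $V_2$ satisfies

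$$1-c=\frac{1-r(2)}{1+\rho_*^2}\le\frac{2(1-\rho_*^2)}{1+\rho_*^2}=(1+o(1))\frac{\pi^2}{m^2}.$$

Now (3.14) follows from Lemmas 3.2 and 3.3(b) and (1.4).

*Case 2: $m^2>n^{1/3}$.* For $i\ne j$,

$$S_{ij}=\tfrac12(S_{ii}+S_{jj})-(1-r(i-j))H_{ij},$$

where $nH_{ij}$ has the $\chi_n^2$ distribution. By the chi-square tail bound, with probability tending to one all $H_{ij}$ are at least $1-4\ell/\sqrt n$. On this event, with $V_i=\sqrt{n/2}\,(S_{ii}-1)$,

$$\sqrt n\,(J_n-\rho_*)\le\sqrt2\max_iV_i+4\ell(1-\rho_*).$$

Hence, on the same event, $T_n\le u$ whenever $\max_iV_i\le u'$, where

$$u'=\frac{u\sqrt{1+\rho_*^2}-4\ell(1-\rho_*)}{\sqrt2}=u-O(\ell/m^2).$$

Since $u(u-u')=O(\ell^2n^{-1/3})\to0$, relation (1.4) also holds for $u'$. The correlation of $V_1$ and $V_2$ is $\rho_*^2=1-(1+o(1))\pi^2/m^2$. Lemmas 3.2 and 3.3(b) again give (3.14), and (3.15) completes the proof. □

## 4. Applications

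Throughout this section, Assumptions 1.2 and 1.3 hold and $\gamma\in(0,1)$ is fixed.

**Example 4.1.** For a specified $r\in\mathcal R_m$, consider the hypothesis that the population covariance matrix equals $\boldsymbol R$. Reject it when $J_n>t_n$, where $\Pi_n(t_n)=1-\gamma$. This extends the test for a tridiagonal matrix in Example 4.2 of Zhang et al. (2024).

If $m=o((\log p)^{3/8})$, the size tends to $\gamma$ uniformly in $r$, and $t_n$ may be computed from (1.3). If $(\log p)^{3/8}\ll m\ll(\log p)^{1/2}$, every limit point of the size lies in $[1-\sqrt{1-\gamma},\ \gamma]$. The population (3.8) attains the lower endpoint.

**Example 4.2.** Suppose that $r$ is unknown and that only a bound $m=o(p)$ on the bandwidth is available. Choose $u_n$ by (1.4) with $\Lambda=\log(1/\gamma)$, and put

$$\mathcal C_n=\Big\{\rho\ge0:\ \rho+u_n\sqrt{(1+\rho^2)/n}<J_n\Big\}.$$

By Theorem 1.7,

$$\inf_{r\in\mathcal R_m}P(\rho_*\in\mathcal C_n)\to1-\gamma.$$

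So $\mathcal C_n$ is a one-sided confidence set for the largest population correlation, and its worst-case coverage is asymptotically exact.

## References

Arratia, R., Goldstein, L., and Gordon, L. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, **17**, 9–25 (1989).

Boucher, M., Chauveau, D., and Zani, M. Coherence of high-dimensional random matrices in a Gaussian case: application of the Chen–Stein method. arXiv:2110.06574 (2021).

Cai, T. T. and Jiang, T. Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. *Ann. Statist.*, **39**, 1496–1525 (2011).

Egerváry, E. and Szász, O. Einige Extremalprobleme im Bereiche der trigonometrischen Polynome. *Math. Z.*, **27**, 641–652 (1928).

Fan, J. and Jiang, T. Largest entries of sample correlation matrices from equi-correlated normal populations. *Ann. Probab.*, **47**, 3321–3374 (2019).

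Fejér, L. Über trigonometrische Polynome. *J. Reine Angew. Math.*, **146**, 53–82 (1916).

Heiny, J., Jiang, T., Pham, T., and Qi, Y. Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306 (2026).

Hsing, T., Hüsler, J., and Reiss, R.-D. The extremes of a triangular array of normal random variables. *Ann. Appl. Probab.*, **6**, 671–686 (1996).

Hüsler, J. and Reiss, R.-D. Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.*, **7**, 283–286 (1989).

Jiang, T. The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.*, **14**, 865–880 (2004).

Jiang, T. and Pham, T. Asymptotic distributions of largest Pearson correlation coefficients under dependent structures. arXiv:2304.13102 (2023).

Owen, D. B. Tables for computing bivariate normal probabilities. *Ann. Math. Statist.*, **27**, 1075–1090 (1956).

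Pickands, J., III. Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.*, **145**, 51–73 (1969).

Slepian, D. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, **41**, 463–501 (1962).

Xiao, H. and Wu, W. B. Asymptotic theory for maximum deviations of sample covariance matrix estimates. *Stochastic Process. Appl.*, **123**, 2899–2920 (2013).

Zhang, H., Zhang, Y., and Bai, Y. Limiting distributions of largest entries of sample covariance matrices from 1-dependent normal populations. *ALEA Lat. Am. J. Probab. Math. Stat.*, **21**, 1309–1331 (2024).
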